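\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\bw}{\bar{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Minimax rates for linear individualized treatment rules under many patient preferences with multistate processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multistate trials record several endpoints on each patient, and patients weight these endpoints differently. A linear treatment rule can be fitted separately for each weighting. With $n$ patients and $p$ covariates, the worst-case regret is then at least of order $(p/n)^{2/3}$, even if the treatment effect grows linearly away from the decision boundary. We show that pooling preferences can remove this barrier. Suppose that the optimal rule is linear for each of $M$ preferences on a regular grid, that there are at least three endpoints, and that their decision boundaries cross in general position inside the covariate support. We prove that the coefficients of the rules must then be linear in the preference. Under linear growth, regular continuous covariates and independent right censoring, the minimax regret is of exact order $\{p/(nM)\}^{2/3}+p/n$. The treatment effect need not be continuous. With only two endpoints, the regret stays at least of order $n^{-2/3}$ for every $M$. If linearity also holds for weights of mixed sign, a linear-time algorithm has regret $O\{(p/n)^{1/16}\}$ without the growth condition, whereas the one-endpoint problem has a known superpolynomial statistical query lower bound. Finally, when the optimal rules are not linear, the best linear family of rules for a smooth distribution of preferences has a root-$n$ asymptotically normal estimator, under identifiability, moment and nonsingularity conditions.
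\end{abstract}

\section{Introduction}

Trials in chronic disease follow each patient through several health states, and the times spent in these states give several endpoints at once. In oncology, three standard endpoints are the time in tumor response, the progression-free survival (PFS) time and the overall survival time. Patients disagree about their relative worth, so the best treatment depends on preferences as well as covariates. \citet{Bak22} formalized this by attaching a weight vector to the states. An individualized treatment rule (ITR) is then estimated for each weight vector in a finite set, through an extension of outcome weighted learning \citep{Zhao12} to right-censored multistate data. That paper concentrates on linear rules, and its consistency statement for them supposes that the optimal rule is linear for the preferences considered. Each rule is fitted from its own weighted outcome. This leaves open a basic question about the value of multistate data. Does the rule for one preference become easier to learn because the other endpoints were recorded?

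For a single outcome, the difficulties of learning a linear rule without an outcome model are well understood. Value search \citep{Zhang12,KT18} is a form of maximum score estimation \citep{Manski75}. Its coefficients converge at the cube-root rate to a non-Gaussian limit \citep{KP90}, and its regret is of order $n^{-2/3}$. In the binary choice model the minimax squared error is of order $(p/n)^{2/3}$ \citep{MBR21}, and no regular root-$n$ estimator exists \citep{Cham86}. Smoothness assumptions improve the exponent but do not give the parametric rate \citep{Hor92,FNZ22}. Convex surrogates are easy to optimize, but over linear rules they can converge to the wrong rule \citep{Qiu18}. They give root-$n$ estimators of the right one under further distributional conditions \citep{Liu26}. Without a margin condition there is also a computational obstacle, even for normal covariates \citep{DKKTZ22}.

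Methods that link the rules of different preferences usually do so through a regression model for each outcome \citep{Liz12,But18}. In econometrics, averaging discontinuous criteria over pairs of observations or over thresholds is known to restore root-$n$ rates when all the criteria are assumed to share one index \citep{Sher93,Chen10}. Our setting differs from both. There is no regression model, and each preference starts with its own unrestricted hyperplane.

In this article, we answer the question above when the decision boundaries of the endpoints cross in general position inside the covariate support. First, with three or more endpoints, linearity of every optimal rule on a grid of $M$ preferences forces all the rules to come from one coefficient matrix. This is a finite relative of the fundamental theorem of projective geometry \citep{Artin57}. Second, for regular continuous covariates and linearly growing effects, the minimax regret is of order
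\[
\left(\frac{p}{nM}\right)^{2/3}+\frac{p}{n},
\]
with no logarithmic factors. This is our main result. The number of preferences multiplies the sample size until the parametric rate is reached. Two further lower bounds locate the source of the gain: it is unavailable to a method that sees only the target endpoint, and the exponent $2/3$ cannot be improved with two endpoints. Third, if linearity extends to weights of mixed sign, the computational obstacle also disappears. Fourth, pooling gives asymptotically normal estimators under misspecification, provided that the best linear family is well identified and a moment condition holds.

Our algorithms build on gradient methods for noisy halfspaces that update only near the current boundary \citep{DKTZ20,ZL21}, and on the perceptron argument of \citet{Nov62}. To our knowledge, the dependence of the minimax regret on $M$ and the threshold at three endpoints are new.

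\section{Methodology}

\subsection{Notation and data}

Time is scaled so that follow-up is $[0,1]$. Let $X(t)$ be a multistate process with states $1,\ldots,S$, and let $\tilde X(t)$ be its vector of state indicators. Let $Z\in\R^p$ be the covariates, $\tZ=(1,Z')'$, and $A\in\{-1,1\}$ the treatment. Fix state weights $v_1,\ldots,v_k\in[0,1]^S$, let $V$ be the matrix with rows $v_j'$, and define the vector of $k$ endpoints
\[
U=\int_0^1V\tilde X(t)\,\mathrm{d}t\in[0,1]^k.
\]
We suppose that some possible trajectory is never absorbed, and that the endpoints are distinct in the sense that the set of possible values of $U$ has nonempty interior. With the states ``initial'', ``response'', ``progression'' and ``death'', the three oncology endpoints give $k=3$.

Let $U^*(a)$ be the potential endpoint vector under treatment $a$, and let
\[
\mu(z)=E\{U^*(1)-U^*(-1)\mid Z=z\}
\]
be the vector of treatment effects. A preference is a nonzero $w\in\R^k$. The value of an ITR $d$ is $\mathcal V_w(d)=E\{w'U^*(d(Z))\}$, which is maximized by $d_w^*=\sgn(w'\mu)$. With $\bw=w/|w|$, the regret is
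\[
\Reg_w(d)=\mathcal V_{\bw}(d_w^*)-\mathcal V_{\bw}(d)=E\big[|\bw'\mu(Z)|\,I\{d(Z)\neq d_w^*(Z)\}\big].
\]
Here $|\cdot|$ is the Euclidean norm and $\sgn(0)=1$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We consider the preference sets
\[
\W_m=\{0,1,\ldots,m\}^k\setminus\{0\},\qquad \W_\infty=[0,\infty)^k\setminus\{0\},\qquad \W_\pm=\R^k\setminus\{0\}.
\]
The grid $\W_m$ corresponds to rating each endpoint on a scale from $0$ to $m\geq1$. The symbol $\W$ denotes any one of these sets, and $M\leq\infty$ is its size. The coordinate vectors are $e_1,\ldots,e_k$, and $\one$ is their sum.

Let $C$ be the censoring time, $T$ the minimum of $1$ and the absorption time, and $\tilde T=\min(T,C)$. For each of $n$ independent patients we observe $Z$, $A$, $\tilde T$, $I(T\leq C)$ and the path of $X$ up to $\tilde T$. Fix constants $K\geq2$ and $r>0$. The first two assumptions concern the trial and the covariates.
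\begin{itemize}
\item[A1.] The observed process is the potential process of the assigned arm. Treatment is independent of $Z$ and the potential processes, and $\pi_0=P(A=1)\in[1/K,1-1/K]$ is known. The time $C$ is independent of all these variables and has a continuous cumulative hazard $\Lambda_0$. Also, $P(\tilde T=1)\geq1/K$.
\item[A2.] The support of $Z$ contains $\{|z|\leq r\}$. For every matrix $O$ with at most $2k$ orthonormal rows, $OZ$ has a density that is at most $Ke^{-|x|/K}$ everywhere and at least $1/K$ on $\{|x|\leq r\}$.
\end{itemize}
Conditions like A2 are standard for halfspace learning \citep{DKTZ20,ZL21}. It holds for every log-concave law with mean zero and identity covariance, with $r$ and $K$ depending only on $k$ \citep{LV07}. For the standard normal law, $r$ can be arbitrary.

\subsection{Linear optimal rules across preferences}

\begin{itemize}
\item[A3.] Linearity: for each $w\in\W$ there is an affine function $f_w$, with slope $\beta_w$ of unit length, such that $w'\mu(Z)f_w(Z)>0$ almost surely.
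\item[A4.] Crossing: $f_{e_1},\ldots,f_{e_k}$ have a common zero $z_0$ with $|z_0|\leq r/2$. Any $k$ of the vectors $\beta_{e_1},\ldots,\beta_{e_k},\beta_{\one}$ form a matrix of rank $k$ with least singular value at least $1/K$.
\item[A5.] Linear growth: for each $w\in\W$, almost surely,
\[
\frac{|f_w(Z)|}{K\{1+\sum_j|f_{e_j}(Z)|\}}\leq|\bw'\mu(Z)|\leq K|f_w(Z)|.
\]
\end{itemize}
Assumption A3 is the linearity hypothesis of \citet{Bak22}, without ties. It states no relation between different $f_w$. Assumption A4 says that preferences matter, and it requires $p\geq k$. Some such condition is needed, since $\mu$ could otherwise be a scalar function times a fixed vector, which is the one-endpoint problem. Assumption A5 describes the usual cube-root regime, and its denominator lets a bounded effect level off. Let $\mathcal P(\W)$ be the set of laws satisfying A1--A5. There is no Markov assumption, no model for the prognostic effect of $Z$, and no requirement that $\mu$ be continuous.

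\subsection{Pooled ITR estimation}

A $k\times(p+1)$ matrix $B=(b,B_{\mathrm s})$, with intercept column $b$ and slope block $B_{\mathrm s}$, defines the family of rules $d_{B,w}(z)=\sgn(w'B\tz)$. Put $\kappa=K^{-3}(1+r)^{-1}$ and
\[
\mathcal K=\big\{B:\|B\|=1,\ |B_{\mathrm s}'w|\geq\kappa|w|\text{ and }|b'w|\leq(r/2)|B_{\mathrm s}'w|\text{ for all }w\in\R^k\big\}.
\]
Split the sample into four parts $\mathcal I_1,\ldots,\mathcal I_4$ of size $n_0=\lfloor n/4\rfloor$. Let $\hat\Lambda$ be the Nelson--Aalen estimator of $\Lambda_0$ from $\mathcal I_1$, truncated at $\log(2K)$. Using the integrated censoring weights of \citet{Bak22}, define the vector pseudo-outcome
\begin{equation}
\hat Y=\frac{A}{A\pi_0+(1-A)/2}\int_0^1V\tilde X(t)\,I\{C\geq\min(T,t)\}\,e^{\hat\Lambda(\min(\tilde T,t))}\,\mathrm{d}t.\label{Y}
\end{equation}
Let $Y$ be the same vector with $\Lambda_0$ in place of $\hat\Lambda$.

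A rough pilot estimate $\tilde B$ is any maximizer over $\mathcal K$ of
\begin{equation}
\sum_{w\in\W_1}\sum_{i\in\mathcal I_2}\bw'\hat Y_i\,I(w'B\tZ_i\geq0).\label{pilot}
\end{equation}
It is refined in one pass through $\mathcal I_4$, whose patients we number $t=1,\ldots,n_0$. Let $\mathcal G$ be the smallest grid $\W_m$ with at least $(n/p)^{1/2}$ points, or $\W$ itself if that is smaller. Let $M'$ be the size of $\mathcal G$. Starting from $B^{(1)}=\tilde B$, set
\begin{equation}
B^{(t+1)}=\Pi_{\mathcal B}\Big(B^{(t)}+\frac{\eta}{t}G_t\Big),\qquad
G_t=\frac{1}{M'h_t}\sum_{w\in\mathcal G}I\big(|\bw'B^{(t)}\tZ_t|\leq h_t\big)(\bw'\hat Y_t)\,\bw\tZ_t'.\label{sgd}
\end{equation}
Here $h_t=\min[r/8,\{p/(M't)\}^{1/3}]$, and $\Pi_{\mathcal B}$ is the projection onto
\[
\mathcal B=\{B:\langle B-\tilde B,\tilde B\rangle=0,\ \|B-\tilde B\|\leq\rho\}.
\]
The constants $\rho$ and $\eta$ depend only on $(k,K,r)$ and are chosen in Appendix A.2. The estimated ITRs are $\hat d_w=d_{\hat B,w}$, where $\hat B=B^{(n_0+1)}$.

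Each patient contributes to \eqref{sgd} through the preferences under which the two treatments currently appear nearly equivalent for that patient. With one preference, only a fraction of order $h_t$ of the patients contribute. With $M'$ preferences, the effective fraction is of order $\min(1,M'h_t)$.

\subsection{A pilot that needs no search}

A step of \eqref{sgd} costs $O(p+M')$ operations, but exhaustive maximization of \eqref{pilot} takes time exponential in $p$. For $\W=\W_\pm$ there is a linear-time alternative. Number the patients of $\mathcal I_2$ by $t$, start from any matrix $B^{[1]}$ of unit norm, and set
\begin{equation}
B^{[t+1]}=B^{[t]}+\Pi_t\hat Y_t\tZ_t',\label{perc}
\end{equation}
where $\Pi_t$ projects $\R^k$ onto the orthogonal complement of $B^{[t]}\tZ_t$. Draw $t$ uniformly from $\{1,\ldots,n_0\}$ and put $\bar B=B^{[t]}/\|B^{[t]}\|$. The output is $\check B=\sgn(\Xi)\bar B$, where
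\[
\Xi=\frac1{n_0}\sum_{i\in\mathcal I_3}\sum_{j=1}^k\hat Y_{ij}\,\sgn(e_j'\bar B\tZ_i).
\]

\subsection{Estimation of the pooled value function}

When A3 is in doubt, a natural target is the family $d_{B,w}$ that best serves a population of preferences. Let $\nu$ be a probability measure on the unit sphere of $\R^k$, supported in $\W_\infty$, with a twice continuously differentiable density on the sphere. Put $\Gamma(x)=\int wI(w'x\geq0)\,\mathrm{d}\nu(w)$. The average gain over giving everyone treatment $-1$, and its estimator, are
\[
Q(B)=\int\{\mathcal V_w(d_{B,w})-\mathcal V_w(-1)\}\,\mathrm{d}\nu(w)=E\{Y'\Gamma(B\tZ)\},\qquad
\hat Q(B)=\frac1n\sum_{i=1}^n\hat Y_i'\Gamma(B\tZ_i).
\]
For this estimator the sample is not split, and $\hat\Lambda$ uses all patients. Let $\hat B_\nu$ maximize $\hat Q$ over $\|B\|=1$, up to an error $o_p(1/n)$.

\section{Theoretical Properties}

We write $a\lesssim b$ if $a\leq Lb$ for a constant $L$ depending only on $(k,K,r)$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $n\geq\max(p,8)$. The first theorem shows that restricting attention to the families $d_{B,w}$ loses nothing.

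\begin{theorem}[Rigidity]
Let $k\geq3$ and suppose that A2--A4 hold. Then there is $B_0\in\mathcal K$ such that $f_w(z)$ is a positive multiple of $w'B_0\tz$ for every $w\in\W$. If $\W=\W_\pm$, then
\begin{equation}
\mu(Z)=s(Z)B_0\tZ\quad\text{for a scalar }s(Z)>0\label{prop}
\end{equation}
almost surely. If $\W=\W_\infty$, then \eqref{prop} holds almost surely on the event that $B_0\tZ$ has entries of both signs.
\end{theorem}

The proof is in Appendix A.1. The next two theorems determine the minimax regret.

\begin{theorem}[Upper bound]
Let $k\geq3$. For every law in $\mathcal P(\W)$, the estimator defined by \eqref{pilot} and \eqref{sgd} satisfies
\[
E\sup_{w\in\W}\Reg_w(\hat d_w)\lesssim\Big(\frac{p}{nM}\Big)^{2/3}+\frac pn.
\]
\end{theorem}

\begin{theorem}[Lower bounds]
Let $p\geq k\geq2$, and let $K$ be sufficiently large given $r$ and the choice of endpoints. For any estimated rule $\hat d$, linear or not, let $\mathfrak R(\hat d)=\sup_{\mathcal P(\W)}E\Reg_{e_1}(\hat d)$. The following bounds hold, with constants that may also depend on the choice of endpoints.
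\begin{itemize}
\item[(a)] $\mathfrak R(\hat d)\gtrsim\{p/(nM)\}^{2/3}+p/n$.
\item[(b)] If $\hat d$ uses only the covariates, the treatments and the first endpoint, even uncensored, then $\mathfrak R(\hat d)\gtrsim(p/n)^{2/3}$.
\item[(c)] If $k=2$, then $\mathfrak R(\hat d)\gtrsim n^{-2/3}$.
\end{itemize}
\end{theorem}

These theorems are proved in Appendices A.2 and A.3. For $k\geq3$, Theorem 2 and part (a) match in all of $n$, $p$ and $M$. Learning every rule at once is no harder than learning one of them, and the rate is parametric precisely when $M\gtrsim(n/p)^{1/2}$.

A larger $M$ makes the assumptions stronger, but part (b) shows that stronger assumptions alone do not produce the gain. The data on the other endpoints must be used, even for a patient who gives them zero weight. Part (c) shows that the threshold $k\geq3$ is sharp. With two endpoints the boundaries turn about a common axis, and a few neighboring ones can be rotated while the others stay in place. With three endpoints, each boundary is held in place by its intersections with the others.

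The next theorem concerns computation. Its first statement does not use A5.

\begin{theorem}[Computation]
Let $k\geq3$ and $\W=\W_\pm$, and suppose that A1--A4 hold. Given the pseudo-outcomes, $\check B$ is computed in $O(np)$ arithmetic operations, and
\[
E\sup_{w\in\W_\pm}\Reg_w(d_{\check B,w})\lesssim(p/n)^{1/16}.
\]
If A5 also holds and $\check B$ is used as the pilot in \eqref{sgd}, then $\sup_w\Reg_w(\hat d_w)=O_p(p/n)$ as $n/p\to\infty$, at a total cost of $O(np+n^{3/2})$ operations.
\end{theorem}

The proof, in Appendix A.4, remains valid if $s$ in \eqref{prop} is allowed to vanish. Thus regret $\epsilon$ costs $O(p\epsilon^{-16})$ patients and polynomial time. For comparison, take standard normal covariates and a binary label whose Bayes classifier is a halfspace through the origin. \citet{DKKTZ22} proved that any statistical query algorithm with excess risk $\epsilon$ for all such problems needs queries of tolerance $p^{-\Omega(\log(1/\epsilon))}$, or else $2^{p^{\Omega(1)}}$ queries. That problem is a one-endpoint trial in which the endpoint records whether $A$ equals the label.

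The last theorem does not require the optimal rules to be linear. Let $B_\nu$ maximize $Q$ over $\|B\|=1$. Remove the scale by fixing at $\pm1$ an entry that is nonzero in $B_\nu$, and write $B(\theta)$ for the matrix whose other entries are $\theta$. Let $\theta_\nu$ and $\hat\theta$ correspond to $B_\nu$ and $\hat B_\nu$. Put $g(\theta,z)=\Gamma\{B(\theta)\tz\}$, let $\dot g(z)$ be its Jacobian at $\theta_\nu$, and define
\[
H=-E\big[\nabla_\theta^2\{Y'g(\theta_\nu,Z)\}\big],\qquad \psi_i=\dot g(Z_i)'Y_i+\chi(\gamma_i).
\]
Here $\chi(h)=E\{\dot g(Z)'Y[h]\}$, where $Y[h]$ is $Y$ with its integrand multiplied by $h(\min(\tilde T,t))$, and
\[
\gamma_i(t)=\int_0^t\frac{\mathrm{d}I(C_i\leq u,\,C_i<T_i)-I(\tilde T_i\geq u)\,\mathrm{d}\Lambda_0(u)}{P(\tilde T\geq u)}
\]
is the influence function of the Nelson--Aalen estimator.

\begin{theorem}[Asymptotic normality]
Fix $p$ and $k\geq2$, and suppose that A1 holds. Suppose also that (i) $B_\nu$ is a well-separated maximizer of $Q$ on the unit sphere, (ii) $E(|\tZ|^2/|B_\nu\tZ|^2)<\infty$, and (iii) $H$ is nonsingular. Then
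\[
\sqrt n(\hat\theta-\theta_\nu)\overset{d}{\rightarrow}N\big(0,\,H^{-1}E(\psi_1\psi_1')H^{-1}\big),\qquad Q(B_\nu)-Q(\hat B_\nu)=O_p(1/n),
\]
and the plug-in estimators of $H$ and $E(\psi_1\psi_1')$ are consistent. If $k\geq3$ and A2--A4 hold with $\W=\W_\infty$, then (i)--(iii) hold with $B_\nu=B_0$.
\end{theorem}

The proof is in Appendix A.5. The theorem gives Wald intervals for the coefficients of the rules, with no smoothness or growth condition on $\mu$. The number three appears here for a second reason. Under A2, condition (ii) holds if the slope block has rank at least three, because $|x|^{-2}$ is integrable near the origin of $\R^l$ exactly when $l\geq3$.

\section{An Illustration}

Consider the four-state oncology process with bounded covariates. Suppose that a patient with covariates $z$ is susceptible to the new treatment with probability $s(z)>0$ and is otherwise unaffected by it. Suppose that the effect on the three endpoints among susceptible patients is $B\tz$. The function $s$ and the prognosis under the control treatment are unknown and may be very irregular. Then $\mu(z)=s(z)B\tz$, so A3 holds with $\W_\pm$ whenever $B_{\mathrm s}$ has full row rank.

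Least squares regression of $Y$ on $\tZ$ converges to $B\,E\{s(Z)\tZ\tZ'\}\{E(\tZ\tZ')\}^{-1}$, which in general is not a multiple of $B$. Under A1, A2 and A4, Theorem 5 gives an asymptotically normal estimator of the optimal rules without estimating $s$. If $s$ is bounded away from zero, then A5 holds for large $K$, and Theorem 2 gives regret of order $p/n$ for all preferences simultaneously.

\section{Discussion}

When optimal rules are linear and their boundaries cross, multistate data change the rate at which a rule can be learned. This bears on the choice of state space. The three-state analysis of \citet{Bak22} merges progression with death and so has two endpoints. Keeping those states separate gives three, which is where the parametric rate becomes available.

Theorem 1 also carries a warning. Linearity looks mild for one preference, but for a continuum it fixes the direction of the effect vector for every patient who faces a trade-off. Theorem 5 is the appropriate result when this is implausible.

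Several limitations remain. Theorems 1--4 are for continuous covariates and a fixed number of endpoints, and the tuning constants depend on $K$ and $r$. We have not given a polynomial-time pilot when linearity is assumed only for nonnegative weights. The exponent $1/16$ is not claimed to be sharp. We have not studied finite-sample performance numerically.

\section*{Appendix A: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

The letters $c$ and $L$ denote small and large positive constants that depend only on $(k,K,r)$ and may change from line to line. For vectors $a$ and $b$, let $a\wedge b$ have entries $a_ib_j-a_jb_i$, $i<j$, so that $|a\wedge b|=|a|\dist(b,\R a)$. We begin with four lemmas.

\begin{lemma}
Suppose that A1 holds and let $\varepsilon=\sup_{t\leq1}|\hat\Lambda(t)-\Lambda_0(t)|$. Then $E(Y\mid Z)=\mu(Z)$, $|Y|+|\hat Y|\lesssim1$, $|\hat Y-Y|\lesssim\varepsilon$ and $E\varepsilon^2\lesssim1/n$.
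\end{lemma}
\begin{proof}
Given everything except $C$, the event $\{C\geq\min(T,t)\}$ has probability $e^{-\Lambda_0(\min(T,t))}$. On this event, $\min(\tilde T,t)=\min(T,t)$. Randomization then gives the first claim. The next two hold because $\Lambda_0(1)\leq\log K$ and $\hat\Lambda\leq\log(2K)$.

Truncation can only reduce $\varepsilon$. Let $R(u)$ be the number at risk at time $u$, a binomial variable with success probability at least $1/K$. On $\{R(1)>0\}$, the untruncated error equals a martingale whose variance at time $1$ is $\int_0^1E[I\{R(u)>0\}/R(u)]\,\mathrm{d}\Lambda_0(u)\lesssim1/n$ \citep[Section IV.1]{ABGK93}. Now use Doob's inequality and $P\{R(1)=0\}\leq(1-1/K)^{n_0}$.
\end{proof}

\begin{lemma}
Let $F$ and $G$ be matrices of the same size whose smaller dimension is $k\geq2$. If the $k$ singular values of $F$ lie in $[\kappa/2,2]$, then $\min_\lambda\|G-\lambda F\|\lesssim\sup_{|y|=1}|Fy\wedge Gy|$.
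\end{lemma}
\begin{proof}
Let $\omega$ be the supremum. Choose an orthogonal basis $y_1,\ldots,y_k$ of $(\ker F)^\perp$ such that the $u_j=Fy_j$ are orthonormal, so that $|y_j|\asymp1$. Taking $y=y_j$ gives $Gy_j=\lambda_ju_j+O(\omega)$. Taking $y=y_1+y_j$ gives $|\lambda_j-\lambda_1|\lesssim\omega$. For a unit vector $y\in\ker F$, the vectors $y_1+y$ and $y_2+y$ give $|u_1\wedge Gy|+|u_2\wedge Gy|\lesssim\omega$, and hence $|Gy|\lesssim\omega$. Thus $G-\lambda_1F$ has operator norm $O(\omega)$, and its rank is at most $k$.
\end{proof}

\begin{lemma}
Let $k\geq3$, $m<\infty$ and $M=(m+1)^k-1$.
\begin{itemize}
\item[(a)] Every vector-valued quadratic form $q$ on $\R^k$ satisfies $M^{-1}\sum_{w\in\W_m}|q(\bw)|^2\gtrsim\sup_{|y|=1}|q(y)|^2$.
\item[(b)] The number of parallel pairs in $\W_m\times\W_m$ is $O(M)$. The sum of $1/|\bw\wedge\bar v|$ over the nonparallel pairs $(w,v)$ is $O(M^2)$.
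\end{itemize}
\end{lemma}
\begin{proof}
For (a) it suffices to treat scalar $q$. We have $|q(\bw)|\geq|q(w/m)|/k$. The average of $q(w/m)^2$ is a positive definite form in the coefficients of $q$, because $\W_m$ contains every $e_i$ and $e_i+e_j$ with $i\neq j$. As $m\to\infty$ it converges to the positive definite form $\int_{[0,1]^k}q^2$. Its least eigenvalue is therefore bounded below uniformly in $m$.

For (b), there are $O(j^{k-1})$ primitive vectors with largest entry $j$, and each has at most $m/j$ multiples in $\W_m$. So the number of parallel pairs is $O(\sum_{j\leq m}j^{k-3}m^2)=O(m^k)$.

Now fix $w$. A nonparallel $v$ has $1/|\bw\wedge\bar v|\lesssim m/\dist(v,\R w)$. Moreover $\dist(v,\R w)=|w\wedge v|/|w|\gtrsim1/m$, since $w\wedge v$ is a nonzero integer vector. By comparing volumes, $O(mt^{k-1})$ grid points lie within distance $t\geq1$ of $\R w$. Those within distance $1$ contribute $O(m^3)$ to the sum. Those at distance in $(t,2t]$ contribute $O(m^2t^{k-2})$. Summing over $t=1,2,4,\ldots$ up to $\sqrt k\,m$ gives $O(m^k)$ for each $w$.
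\end{proof}

\begin{lemma}
Suppose that A2 and A3 hold, and that $f_w$ is a positive multiple of $w'B_0\tz$ with $B_0\in\mathcal K$. Let $B^*=tB_0$ with $t\in[1,2]$, let $B$ be arbitrary, and put $D=B^*-B$. Then
\[
P(|w'B^*\tZ|\leq|w'D\tZ|)\lesssim\|D\|\quad\text{and}\quad\Reg_w(d_{B,w})\lesssim\|D\|.
\]
Under A5, $\Reg_w(d_{B,w})\lesssim\|D\|^2$.
\end{lemma}
\begin{proof}
The rules $d_{B,w}$ and $d_{B^*,w}$ differ only on the displayed event. Choose orthonormal coordinates $x_1,x_2$ of $z$ in which
\[
f^*:=\bw'B^*\tz=\sigma(x_1-a),\qquad \bw'D\tz=\lambda f^*+\alpha+\gamma x_2.
\]
Here $\sigma\asymp1$, $|a|\leq r/2$ and $|\lambda|+|\alpha|+|\gamma|\lesssim\|D\|$. If $|\lambda|>1/2$, then $\|D\|\gtrsim1$ and the claims are trivial. Otherwise the event implies $|f^*|\leq2(|\alpha|+|\gamma x_2|)$. Integrate $1$ and $|f^*|$ over this set against the density bound $Ke^{-|x_2|/K}$, first in $x_1$. The results are $O(\|D\|)$ and $O(\|D\|^2)$. Finally, $|\bw'\mu|\leq\sqrt k$ always, and $|\bw'\mu|\lesssim|f^*|$ under A5.
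\end{proof}

\subsection{Proof of Theorem 1 (rigidity)}

Let $w=\sum_ia_iu_i$, where $w,u_i\in\W$, $a_i\neq0$ and $f_{u_i}(z_0)=0$. Suppose that the open cone $\mathcal C=\{y:a_i\beta_{u_i}'y>0\text{ for all }i\}$ is nonempty. By A3, $f_w(Z)>0$ almost surely on $z_0+\mathcal C$, and $f_w(Z)<0$ almost surely on $z_0-\mathcal C$. Since $z_0$ is interior to the support, continuity gives $f_w(z_0)=0$ and $\beta_w'y\geq0$ on the closure of $\mathcal C$. By Farkas' lemma,
\begin{equation}
f_w(z_0)=0\quad\text{and}\quad\beta_w\text{ is a nonnegative combination of the }a_i\beta_{u_i}.\label{cone}
\end{equation}

First take the $u_i$ to be coordinate vectors. For every nonnegative $w\in\W$ we get $f_w(z_0)=0$, and $\beta_w$ lies in the cone generated by $\{\beta_{e_j}:w_j>0\}$. In particular $\beta_{\one}=\sum_j\lambda_j\beta_{e_j}$. Assumption A4 gives $|\lambda|\leq K$ and
\[
\lambda_j=\Big|\beta_{\one}-\sum_{i\neq j}\lambda_i\beta_{e_i}\Big|\geq1/K.
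\]
Let $N$ have columns $\lambda_j\beta_{e_j}$. Its least singular value is at least $K^{-2}$. Write $\beta_w=N\phi(w)$, where $\phi(w)$ is nonzero, nonnegative, and vanishes wherever $w$ does. A vector $y$ with $N'y=\one$ has $\beta_w'y>0$ for all these $w$. Hence \eqref{cone} applies to every positive combination of nonnegative preferences.

Call $w$ \emph{fixed} if $\beta_w$ is a positive multiple of $Nw$. The vectors $e_j$ and $\one$ are fixed. For nonnegative preferences, \eqref{cone} has two consequences.
\begin{itemize}
\item[(I)] If $w$ is fixed and $u\neq0$ is obtained by setting its $j$th entry to zero, then $u$ is fixed. Indeed, $w$ is a nonnegative combination of $\phi(u)$ and $e_j$, and $\phi(u)_j=0$.
\item[(II)] If $w$ is a sum of two fixed vectors in two ways, and the two pairs span different planes, then $w$ is fixed. Indeed, $\phi(w)$ lies in both planes, and they meet in $\R w$.
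\end{itemize}
By (I), all of $\W_1$ is fixed, and for $\W_m$ it suffices to treat $w\in\{1,\ldots,m\}^k$. We use induction on the sum of the entries, starting at $\one$. If $w_i,w_j\geq2$ for some $i\neq j$, apply (II) to
\[
w=(w-e_i)+e_i=(w-e_j)+e_j.
\]
If only one entry, say $w_1$, exceeds $1$, apply (II) to
\[
w=(w-e_1)+e_1=(w-e_1-e_2)+(e_1+e_2),
\]
where $w-e_1-e_2$ is fixed by (I) applied to $w-e_1$. In both cases the planes differ because $w$ has a third nonzero entry. Thus all of $\W_m$ is fixed.

If $\W\supset\W_\infty$, every rational nonnegative preference is therefore fixed. Any $w\in\W_\infty$ is a convex combination of such vectors arbitrarily close to it, so it is fixed by \eqref{cone}. If $\W=\W_\pm$, write $w=u-v$ with $u,v$ positive and linearly independent. Then \eqref{cone} places $\beta_w$ in the cone generated by $Nu$ and $-Nv$. Two such representations that span different planes show that $w$ is fixed.

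Let $B_0$ be $N'(-z_0,I_p)$ divided by its norm, which is at most $K(1+r)$. Then $B_0\in\mathcal K$, and the first claim follows.

For the remaining claims, put $x=B_0\tZ$. Almost surely, $w'\mu(Z)$ and $w'x$ are nonzero and have the same sign for all rational $w\in\W$. In both stated cases $x^\perp$ meets the interior of $\W$. The linear form $w\mapsto w'\mu(Z)$ then vanishes on a relatively open subset of $x^\perp$, so $\mu(Z)$ is a multiple of $x$. The signs show that the multiple is positive. \qed

\subsection{Proof of Theorem 2 (upper bound)}

Fix $\rho\leq1/2$ so small that every $B$ within $2\rho$ of $\mathcal K$ has two properties. The singular values of $B$ and $B_{\mathrm s}$ lie in $[\kappa/2,2]$, and each hyperplane $\{z:w'B\tz=0\}$ is within $3r/4$ of the origin. By Theorem 1, A5 gives
\begin{equation}
\frac{|\bw'B_0\tZ|}{1+|B_0\tZ|}\lesssim|\bw'\mu(Z)|\lesssim|\bw'B_0\tZ|,\qquad w\in\W.\label{growth}
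\end{equation}

\emph{Step 1: the pilot.} Let $\Psi(B)=\sum_{w\in\W_1}\Reg_w(d_{B,w})$. Let $\xi$ be the largest absolute difference between the mean over $\mathcal I_2$ and the expectation of $\bw'YI(Z\in\mathcal H)$, over $w\in\W_1$ and halfspaces $\mathcal H$. Since $B_0\in\mathcal K$, we have $\Psi(\tilde B)\lesssim\xi+\varepsilon$. Halfspaces have VC dimension $p+1$, so $E\xi^2\lesssim p/n$ \citep[Theorems 2.6.4 and 2.14.1]{VW96}.

For $B\in\mathcal K$, the slopes of $B$ and $B_0$ lie in a subspace of dimension $l=\min(2k,p)$. In orthonormal coordinates $x$ on this subspace, A2 and \eqref{growth} give
\[
\Psi(B)\gtrsim\sum_{w\in\W_1}\int_{|x|\leq r}|w'B_0\tilde x|\,I\{(w'B\tilde x)(w'B_0\tilde x)<0\}\,\mathrm{d}x.
\]
The right side is continuous in $(B,B_0)$ on the compact set $\mathcal K\times\mathcal K$ formed in dimension $l\leq2k$. If it vanishes, then $B'w$ is a positive multiple of $B_0'w$ for all $w\in\W_1$, because the boundaries pass through the interior of the ball. Taking $w=e_1,\ldots,e_k,\one$ then gives $B=B_0$. By compactness, $\Psi(B)\geq c$ whenever $\|B-B_0\|\geq\rho/2$, with $c$ independent of $p$. Markov's inequality yields
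\begin{equation}
P(\|\tilde B-B_0\|>\rho/2)\lesssim p/n.\label{bad}
\end{equation}

In Steps 2--4 we condition on the first three parts of the sample. Of the pilot we use only that $\|\tilde B\|=1$ and $\|\tilde B-B_0\|\leq\rho/2$. Then $B^*=B_0/\langle B_0,\tilde B\rangle$ belongs to $\mathcal B$, and all of $\mathcal B$ is within $2\rho$ of $B_0$.

\emph{Step 2: the mean of an update.} Condition also on $B^{(t)}=B\in\mathcal B$, and write $D=B^*-B$ and $h=h_t$. Fix $w\in\mathcal G$ and put $f=\bw'B\tz$, $f^*=\bw'B^*\tz$ and $\mu_w=\bw'\mu$.

Take orthonormal coordinates $x$ on the span of the slope of $f$ and the slopes of $B^*$. This span has dimension at most $k+1$. The coordinates can be chosen so that
\[
f=\sigma(x_1-a),\qquad f^*=\lambda f+\alpha+\gamma x_2,\qquad\alpha\gamma\geq0,
\]
where $\kappa/2\leq\sigma\leq2$, $|a|\leq3r/4$ and $|\lambda|\lesssim1$. The coefficient vector of $\alpha+\gamma x_2$ differs from $D'\bw$ by a multiple of $B'\bw$. Hence
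\[
\delta_w:=|\alpha|+|\gamma|\geq|B'\bw\wedge D'\bw|/2.
\]

On the slab $\{|f|\leq h\}$, which has probability $O(h)$,
\[
\mu_w(f^*-f)\geq|\mu_w|(|f^*|-h)\geq\tfrac12|\mu_w||f^*|-Lh^2.
\]
The second inequality is clear if $|f^*|\geq2h$, and otherwise follows from \eqref{growth}. Consider the event that $|x_1-a|\leq h/2$, that $r/16\leq x_2\leq r/8$, and that the remaining coordinates have norm at most $r/8$. It lies inside the slab and inside $\{|x|\leq r\}$, so its probability is at least $ch$. On this event $|f^*|\geq c\delta_w-Lh$, and $|\mu_w|\gtrsim|f^*|$ by \eqref{growth}. Using $(u-v)_+^2\geq u^2/2-v^2$ for $u,v\geq0$, we obtain
\[
h^{-1}E\{I(|f|\leq h)\,\mu_w(f^*-f)\}\geq c\delta_w^2-Lh^2.
\]

By Lemmas 2 and 3(a), the average of $\delta_w^2$ over $\mathcal G$ is at least $c\min_\lambda\|D-\lambda B\|^2$. Since $\langle D,\tilde B\rangle=0$ and $\langle B,\tilde B\rangle=1$, every $\lambda$ satisfies $|\lambda|\leq\|D-\lambda B\|$, and so $\|D\|\leq3\|D-\lambda B\|$.

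Replacing $Y$ by $\hat Y$ changes $E\langle G_t,D\rangle$ by at most
\[
L\varepsilon\max_wh^{-1}E\{I(|f|\leq h)|\bw'D\tZ|\}\lesssim\varepsilon\|D\|,
\]
by A2. Absorbing this term into the quadratic one gives, for a constant $c_*>0$,
\begin{equation}
E\langle G_t,D\rangle\geq c_*\|D\|^2-L(h^2+\varepsilon^2).\label{drift}
\end{equation}

\emph{Step 3: the second moment of an update.} Let $I_w=I(|\bw'B\tZ|\leq h)$. If $w$ and $v$ are not parallel, their slabs meet in a cylinder over a parallelogram of area $O(h^2/|\bw\wedge\bar v|)$. For each $j$, apply A2 to the span of the two slopes and the $j$th coordinate axis. This gives $E\{(1+Z_j^2)I_wI_v\}\lesssim h^2/|\bw\wedge\bar v|$. For parallel $w$ and $v$, the same argument gives $O(h)$. Summing over $j$ and using Lemma 3(b),
\begin{equation}
E\|G_t\|^2\lesssim\frac1{(M'h)^2}\sum_{w,v\in\mathcal G}E(|\tZ|^2I_wI_v)\lesssim p\Big(1+\frac1{M'h}\Big).\label{var}
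\end{equation}

\emph{Step 4: the recursion.} Take $\eta=1/c_*$ and let $a_t=E\|B^{(t)}-B^*\|^2$. Projection onto $\mathcal B$ does not increase the distance to $B^*$. By \eqref{drift}, \eqref{var} and the choice of $h_t$,
\[
a_{t+1}\leq\Big(1-\frac2t\Big)a_t+\frac Lt\,b_t,\qquad b_t=\Big(\frac p{M't}\Big)^{2/3}+\frac pt+\varepsilon^2.
\]
Multiply by $t(t-1)$ and sum over $2\leq t\leq n_0$. The terms in $a_t$ telescope, and $\sum_t(t-1)b_t\lesssim n_0^2b_{n_0}$. Hence $a_{n_0+1}\lesssim b_{n_0}$.

By Lemma 4, $\sup_{w\in\W}\Reg_w(\hat d_w)\lesssim\|\hat B-B^*\|^2$. By the choice of $\mathcal G$, either $M'=M$ or $\{p/(M'n)\}^{2/3}\leq p/n$. Lemma 1, the bound \eqref{bad} and the boundedness of the regret complete the proof. \qed

\subsection{Proof of Theorem 3 (lower bounds)}

Take $Z\sim N(0,I_p)$, $\pi_0=1/2$ and no censoring. Choose $u^\circ\in\R^k$ and $c_1>0$ so that all the vectors $u^\circ+c_1\epsilon$, $\epsilon\in\{-1,1\}^k$, are possible values of $U$. Put $c_0=c_1/6$.

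Any function $\mu$ with $|\mu|\leq3c_0$ is realized as follows. With probability $1/2$ the patient follows a fixed trajectory that is never absorbed. Otherwise the patient follows a fixed trajectory with $U=u^\circ+c_1\epsilon$, where the $\epsilon_j$ are independent given $(A,Z)$ and have means $A\mu_j(Z)/c_1$. Assumptions A1 and A2 hold for large $K$. The Kullback--Leibler divergence between the samples generated by $\mu$ and $\mu^0$ is $O(nE|\mu-\mu^0|^2)$. If only $(Z,A,U_1)$ is seen, it is $O\{nE(\mu_1-\mu_1^0)^2\}$.

\emph{Part (a).} Let $x=(z_1,\ldots,z_k)'$ and $p_0=p-k+1\geq p/k$. Let $\mathcal U$ be a maximal $1/16$-separated subset of the unit ball of $\R^{p_0}$. It has at least $16^{p_0}$ points. For $u\in\mathcal U$ and small $\delta>0$, define
\[
y_u=(1,z_{k+1},\ldots,z_p)u,\qquad x^u=x+\delta y_ue_1,\qquad\mathcal E_u=\Big\{\inf_{w\in\W}|\bw'x|\leq2\delta|y_u|\Big\}.
\]
Let $F(x)=c_0x/(1+|x|)$, which is $c_0$-Lipschitz. The reference effect is $\mu^0=F(x)$. Set $\mu^u=F(x^u)$ on $\mathcal E_u$ and $\mu^u=\mu^0$ elsewhere.

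Off $\mathcal E_u$, the ratios $w'x^u/w'x$ for $w\in\W$, and the ratio $|x^u|/|x|$, all lie in $[1/2,3/2]$. Hence $\mu^u$ satisfies A3 and A5 with $f_w$ proportional to $w'x^u$. It satisfies A4 with $z_0=(-\delta u_1,0,\ldots,0)'$, provided that $\delta$ is small and $K$ is large.

Since $x$ and $y_u$ are independent, a union bound gives $P(\mathcal E_u\mid y_u)\lesssim M\delta|y_u|$ for finite $M$. The divergence from the reference law is therefore at most
\begin{equation}
Ln\delta^2E\{y_u^2I(\mathcal E_u)\}\lesssim n\delta^2\min(1,M\delta).\label{KL}
\end{equation}
Take $\delta=c\max[\{p_0/(nM)\}^{1/3},(p_0/n)^{1/2}]$, with $c$ so small that the divergence is at most $p_0\log2$.

Let $u\neq v$ in $\mathcal U$. Suppose that $|y_u|,|y_v|\leq5$, that $|z_2|,\ldots,|z_k|\leq1$, and that $-z_1$ lies in the middle third of the interval between $\delta y_u$ and $\delta y_v$. Then $\mu_1^u$ and $\mu_1^v$ have opposite signs, and both have size at least $c\delta|y_u-y_v|$. Integrating over $z_1,\ldots,z_k$ shows that the regrets at $e_1$ of any rule, under these two laws, sum to at least
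\[
c\delta^2E\{(y_u-y_v)^2I(|y_u|\leq5,\,|y_v|\leq5)\}\geq c\delta^2|u-v|^2(1-\sqrt6/5)\gtrsim\delta^2.
\]
Here we used the Cauchy--Schwarz inequality, $E(y_u-y_v)^4\leq3|u-v|^4$ and $P(|y_u|>5)\leq1/25$.

Estimate $u$ by the index under which $\hat d$ has the smallest regret. An error forces a regret of at least $c\delta^2$. By Fano's inequality \citep[Chapter 2]{Tsy09}, the average error probability is at least $1-(p_0+1)\log2/(p_0\log16)\geq1/2$. This proves (a).

\emph{Part (b).} Now set $\mu^u=F(x^u)$ on $\{|x_1|\leq2\delta|y_u|\}$ and $\mu^u=(\mu_1^0/x_1^u)x^u$ elsewhere. Then $\mu^u=s^ux^u$ everywhere, with $s^u(1+|x^u|)\in[c_0/3,3c_0]$. So the law belongs to $\mathcal P(\W_\pm)\subset\mathcal P(\W)$. Also $\mu_1^u=\mu_1^0$ off the single slab $\{|x_1|\leq2\delta|y_u|\}$. The divergence for $(Z,A,U_1)$ thus obeys \eqref{KL} with $M=1$, and the rest of the argument is unchanged.

\emph{Part (c).} Write $(z_1,z_2)=\varrho(\cos\vartheta,\sin\vartheta)$ and take
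\[
\mu=\frac{c_0\varrho}{1+\varrho}\big(\cos\varphi(\vartheta),\sin\varphi(\vartheta)\big)',
\]
where $\varphi$ is one of
\[
\varphi_0(\vartheta)=\vartheta,\qquad\varphi_1(\vartheta)=\vartheta+\{\delta-\tfrac12\dist(\vartheta,\pi/2+\pi\mathbb Z)\}_+.
\]
Both functions have slopes in $[1/2,3/2]$ and commute with translation by $\pi$. For $\bw=(\cos\alpha,\sin\alpha)'$, let $\vartheta_\alpha=\varphi^{-1}(\alpha+\pi/2)$. Then
\[
\bw'\mu=\frac{c_0\varrho}{1+\varrho}\sin\{\varphi(\vartheta_\alpha)-\varphi(\vartheta)\}.
\]
The ratio of this sine to $\sin(\vartheta_\alpha-\vartheta)$ is bounded above and below by positive constants. The function $f_w=\varrho\sin(\vartheta_\alpha-\vartheta)$ is linear in $z$ with unit slope. Hence both laws belong to $\mathcal P(\W_\pm)$, with $z_0=0$, for small $\delta$.

The divergence between the two samples is $O(n\delta^3)$. The boundaries for $w=e_1$ lie at the angles $\pi/2$ and $\pi/2-2\delta/3$. On the middle third of the wedge between them, with $1\leq\varrho\leq2$, the two first-endpoint effects have opposite signs and size at least $c\delta$. This set has probability at least $c\delta$, so the two regrets of any rule sum to at least $c\delta^2$. Le Cam's two-point bound with $\delta=cn^{-1/3}$ proves (c). \qed

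\subsection{Proof of Theorem 4 (computation)}

Each increment in \eqref{perc} is orthogonal to $B^{[t]}$, because $(B^{[t]}\tZ_t)'\Pi_t=0$. Hence $\|B^{[t]}\|\geq1$ and $E\|B^{[n_0+1]}\|^2\lesssim np$. By \eqref{prop} and Lemma 1, the conditional mean of $\langle B_0,B^{[t+1]}-B^{[t]}\rangle$ is at least $J(B^{[t]})-L\varepsilon$, where
\[
J(B)=E\left\{|\mu(Z)|\,\frac{|B_0\tZ\wedge B\tZ|^2}{|B_0\tZ|\,|B\tZ|^2}\right\}.
\]
The denominator is almost surely positive by A2, and $J$ is invariant under scaling of $B$. Summing over $t$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
EJ(\bar B)\lesssim(p/n)^{1/2}.\label{J}
\end{equation}

We next bound $J$ from below. Let $\zeta=E|\mu(Z)|\leq\sqrt k$. No regret exceeds $\zeta$, so we may assume $\zeta>0$. Fix $B$ of unit norm, and put
\[
\delta(B)=\min_\pm\|{\pm B}-B_0\|\leq\sqrt2\min_\lambda\|B-\lambda B_0\|.
\]
By Lemma 2, some entry $q$ of $B_0\tz\wedge B\tz$ has coefficient norm at least $c\delta(B)$. It is a polynomial of degree at most two in at most four orthonormal coordinates of $z$. By A2, the law of these coordinates is bounded by a constant times the log-concave law with density proportional to $e^{-|x|/K}$. Under the latter law, $\|q\|_{L^2}\gtrsim\delta(B)$ by equivalence of norms.

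The inequality of \citet[Theorem 8]{CW01} states that, under a log-concave law, a nonzero polynomial of degree at most two satisfies $P(|q|\leq t\|q\|_{L^2})\leq L\sqrt t$. Together with Markov's inequality for third moments, it shows that
\[
|q|\geq c\zeta^2\delta(B)\quad\text{and}\quad|B\tZ|+|B_0\tZ|\leq L\zeta^{-1/3}
\]
outside an event of probability at most $\zeta/(2\sqrt k)$. That event contributes at most $\zeta/2$ to $E|\mu(Z)|$. Therefore $J(B)\gtrsim\zeta^6\delta(B)^2$. With $\delta=\delta(\bar B)$, \eqref{J} gives
\begin{equation}
E\delta^2\lesssim\zeta^{-6}(p/n)^{1/2}.\label{delta}
\end{equation}

It remains to identify the sign. Let $\sigma\in\{-1,1\}$ satisfy $\|\sigma\bar B-B_0\|=\delta$, and let $\Xi_0=E(\Xi\mid\bar B,\hat\Lambda)$. Then $E(\Xi-\Xi_0)^2\lesssim1/n$. Lemmas 1 and 4 give
\[
\sigma\Xi_0\geq\sum_jE|\mu_j(Z)|-L(\delta+\varepsilon)\geq\zeta-L(\delta+\varepsilon).
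\]
If $\sgn(\Xi)=\sigma$, every regret is $O(\delta)$ by Lemma 4. Otherwise every regret is at most $\zeta\leq L(\delta+\varepsilon)+|\Xi-\Xi_0|$. Consequently,
\[
E\sup_w\Reg_w(d_{\check B,w})\lesssim\min\{\zeta,\ \zeta^{-3}(p/n)^{1/4}+n^{-1/2}\}\lesssim(p/n)^{1/16}.
\]

Under A5, \eqref{growth} and A2 give $\zeta\gtrsim1$. Then \eqref{delta} and the analysis of the sign show that $P(\|\check B-B_0\|>\rho/2)\lesssim(p/n)^{1/2}$. Steps 2--4 of Appendix A.2 apply on the complementary event and give the second claim. The operation count follows from $M'\lesssim(n/p)^{1/2}$. \qed

\subsection{Proof of Theorem 5 (asymptotic normality)}

The map $\Gamma$ is bounded and positively homogeneous of degree zero. It is twice continuously differentiable away from the origin. To see this, rotate the hemisphere $\{w'x\geq0\}$ to a fixed one, by a rotation that is locally smooth in $x$, and differentiate the rotated integrand.

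Let $\ell(z)=|\tz|/|B(\theta_\nu)\tz|$ and $u=\theta-\theta_\nu$. By homogeneity, the first two derivatives of $g$ at $\theta_\nu$ are $O(\ell)$ and $O(\ell^2)$. The remainder of its second-order Taylor expansion is at most $|u|^2\ell^2\omega(|u|\ell)$, where $\omega$ is bounded, nondecreasing and tends to zero at zero. For $|u|\ell\leq1/2$ this follows from uniform continuity of the second derivative. For $|u|\ell>1/2$, both $g$ and every term of the expansion are $O(|u|^2\ell^2)$.

By (ii), $E\ell^2<\infty$. Dominated convergence gives a second-order expansion of $Q$ at $\theta_\nu$ with Hessian $-H$. Since $\theta_\nu$ is a maximizer, $E\{\dot g(Z)'Y\}=0$, and $H$ is positive definite by (iii). The law of large numbers and Lemma 1 give, uniformly on any shrinking neighborhoods of $\theta_\nu$,
\begin{equation}
\hat Q\{B(\theta)\}-\hat Q\{B(\theta_\nu)\}=u'S_n-\tfrac12u'Hu+o_p(|u|^2),\qquad S_n=\frac1n\sum_i\dot g(Z_i)'\hat Y_i.\label{quad}
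\end{equation}

We have $\hat Y-Y=Y[\hat\Lambda-\Lambda_0]+O(\varepsilon^2)$. The process $\sqrt n(\hat\Lambda-\Lambda_0)$ equals $n^{-1/2}\sum_i\gamma_i+o_p(1)$ and is asymptotically tight in the supremum norm \citep[Section IV.1]{ABGK93}. The linear maps $h\mapsto n^{-1}\sum_i\dot g(Z_i)'Y_i[h]$ converge pointwise to $\chi$ and have norms $O_p(1)$, so they converge uniformly on compact sets. Hence
\[
S_n=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).
\]

Halfspaces form a VC class, so $\sup_B|\hat Q(B)-Q(B)|\to0$ in probability, and (i) gives $\hat\theta\to\theta_\nu$ in probability. Comparing $\hat\theta$ with $\theta_\nu$ in \eqref{quad} gives $\hat\theta-\theta_\nu=O_p(n^{-1/2})$. Comparing it with $\theta_\nu+H^{-1}S_n$ then gives $\hat\theta-\theta_\nu=H^{-1}S_n+o_p(n^{-1/2})$. Both displayed conclusions follow.

Condition (ii) also implies $\max_i\ell(Z_i)=o_p(\sqrt n)$. So replacing $\theta_\nu$ by $\hat\theta$ changes the first two derivatives of $g(\cdot,Z_i)$ by $o_p(1)\ell(Z_i)$ and $o_p(1)\ell(Z_i)^2$, uniformly in $i$. The vectors $\hat Y_i$ and the empirical versions of $\gamma_i$ are also consistent uniformly in $i$. The empirical version of $\chi$ converges uniformly over functions of uniformly bounded variation, which include the $\gamma_i$, by the Glivenko--Cantelli theorem. The plug-in estimators are therefore consistent.

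Finally, let $k\geq3$ and suppose that A2--A4 hold with $\W_\infty$. Condition (ii) for $B_0$ follows by applying A2 to the span of the slopes of $B_0$ and each coordinate axis.

For (i), $Q$ is continuous on the unit sphere because $B\tZ\neq0$ almost surely, and $B_0$ maximizes it by Theorem 1. If $B$ is also a maximizer, then $B'w$ is a positive multiple of $B_0'w$ for $\nu$-almost every $w$. The quadratic form $B_0'w\wedge B'w$ then vanishes identically, and Lemma 2 gives $B=B_0$.

For (iii), the function $\theta\mapsto\mu(Z)'g(\theta,Z)$ is almost surely maximized at $\theta_\nu$, so its Hessian is negative semidefinite. Write $x=B(\theta_\nu)\tz$. Let $\mathcal O$ be the open set of $z$ for which $x\neq0$ and $x^\perp$ meets the set where $\nu$ has positive density. It meets every neighborhood of $z_0$, and on it $\mu$ is almost surely a positive multiple of $x$ by Theorem 1. For $z\in\mathcal O$ and $y\notin\R x$, as $t\to0$,
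\[
x'\{\Gamma(x)-\Gamma(x+ty)\}=\int|w'x|\,I[\sgn(w'x)\neq\sgn\{w'(x+ty)\}]\,\mathrm{d}\nu(w)\geq c_{x,y}t^2
\]
with $c_{x,y}>0$. This holds because the signs differ on a strip of width of order $|t|$ along a piece of $x^\perp$ where $w'y\neq0$ and the density is positive.

Suppose that $u'Hu=0$, and let $D=B(\theta_\nu+u)-B(\theta_\nu)$. Then $B_0\tZ\wedge D\tZ=0$ almost surely on $\mathcal O$. This polynomial vanishes on a nonempty open set, and hence everywhere. By Lemma 2, $D$ is a multiple of $B_0$. Since $D$ is zero at the entry used to fix the scale, $u=0$. \qed

\end{document}
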